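# Memoryless Worker-Task Assignment with Log-Star Dependence on the Number of Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the memoryless worker-task assignment problem. Here $w$ workers are assigned to a multiset of $w$ tasks out of $t$ by a deterministic rule that sees only the current multiset, and replacing one task should move few workers. The best previous rule moves $O(\log w\log(wt))$ workers, while the known lower bound grows only like $\log^* t$. We give a rule that moves $O((\log^* t)^8\log^3 w)$ workers in the worst case, so the iterated logarithm is the right dependence on $t$, up to a polynomial. Part of the construction resembles the recursive splitting used for differentially private quantiles.

## 1 Introduction

A basic coordination problem is to spread workers over a changing collection of tasks when the workers remember nothing and share no random bits. An obvious rule sorts the demanded tasks and gives worker $i$ the $i$th smallest, which is the $i/w$-quantile of the demand. This rule is fragile: if the smallest task is replaced by a new largest one, every worker may move. The following problem asks for the least fragile rule.

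**Definition 1.1 (The Worker-Task Assignment Problem).** An *assignment function* maps every multiset $T$ of $w$ tasks from $[t]$ to an assignment of the workers $[w]$ in which each task gets as many workers as it has copies in $T$. Its *switching cost* is the largest number of workers whose task changes when one element of $T$ is replaced. Determine the smallest possible switching cost $\sigma(w,t)$.

The problem was introduced by Su et al. (2017), and Su and Wein (2020) proved constant lower bounds. Berger et al. (2022) showed that $\sigma(w,t)=O(\log w\log(wt))$, which is the best upper bound known to us. They also showed that $\sigma(w,t)=w$ when $t$ is a sufficiently tall tower in $w$, and left open the resulting gap between $\log t$ and $\log^* t$. For example, if tasks are identified by strings of $w$ bits, their upper bound is no better than sorting. In this work we show that the truth lies at the $\log^* t$ end of this gap.

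### 1.1 Our Contributions

We present `StableNames`, a deterministic algorithm that gives the elements of a set short distinct names, few of which change when an element is inserted (Section 4). It yields the following bound.

**Theorem 1.2.** For all $w,t\ge2$,
$$\sigma(w,t)=O\big((\log^* t)^8\log^3 w\big).$$

The known lower-bound argument extends to $\sigma(w,t)\ge\min\{w,\ \log^*t-\log^*w-3\}$ (Appendix A). Hence
$$\sigma(w,t)+\log w\qquad\text{and}\qquad \min\{w,\log^*t\}+\log w$$
are polynomially related for all $w$ and $t$. In particular, switching cost $\mathrm{polylog}(w)$ is possible if and only if $\log^*t\le\mathrm{polylog}(w)$. The earlier construction requires $\log t\le\mathrm{polylog}(w)$. We also obtain a better embedding of sparse vectors into Hamming space (Corollary 4.5).

We do not determine the exponent of $\log^*t$, and we do not improve the known bounds when $t$ is polynomial in $w$.

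#### 1.1.1 A Technical Overview of Our Construction: Algorithm `StableNames`

Once the tasks have short stable names, the rule of Berger et al. can be applied to the names. Ranks are short and distinct, but one insertion can change all of them.

Kaplan, Schnapp and Stemmer (2022) faced a similar difficulty when releasing many quantiles privately, since one point influences every quantile. Their algorithm splits the data at a pivot and treats the two sides as self-contained problems on smaller ranges. A point then belongs to one subproblem per level, and its influence only adds up over the levels. Their pivots are stable in distribution, whereas we need stability in the worst case. We obtain it in three steps.

1. **Recursive splitting.** Fix a block size $s$. Algorithm `Split` cuts the sorted data into a left part, a middle block of $s$ points, and a right part. It recurses on the outer parts after re-encoding them over an exponentially smaller range. The middle block is placed so that an insertion into a subproblem becomes a single insertion into one of its two children.

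2. **Anchors.** `Split` fails if a node of some subproblem's binary trie has many points on both sides. Such a node yields a pivot in the original range that survives many updates. This pivot, called an anchor, takes over a number of nearby points that grows with its strength. The takeover proceeds a few points at a time, and is complete before `Split` fails.

3. **Names.** The first two steps give a stable partition at any one scale. We compute it at about $\log w$ scales. The name of a point records, for each scale, which part of its enclosing group contains it.

Two features keep changes from multiplying. First, `Split` passes on only one insertion per level. Passing on two would cost $2^{\log^*t}$. Second, each scale is computed directly from the data, so points that move at one scale do not disturb the partitions at the others.

### 1.2 Related Work

The recursion of Kaplan, Schnapp and Stemmer (2022) builds on Bun et al. (2015). Shrinking a range by passing to lengths of common prefixes is the method of Cole and Vishkin (1986), and Bun et al. used it for private interior points. Our re-encoding follows a heavy path in the trie and sets aside its deepest points. It is adapted from the private algorithms of Kaplan et al. (2020) and Cohen et al. (2023), which are randomized and return a single point.

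Locally consistent parsing (Mehlhorn et al., 1997) is deterministic and changes few blocks per update, but a changed block can contain many points. Recursive splitting at random pivots appears in history-independent data structures (Bender et al., 2016), whose guarantees are probabilistic. Our digits (Lemma 2.2) use the size-and-rank naming of nested sets from asynchronous renaming (Attiya et al., 1990).

## 2 Preliminaries

Logarithms are to base 2, and $\log^*u$ is the least $k$ such that the $k$-fold logarithm $\log^{(k)}u$ is at most 1. We use one external result.

**Theorem 2.1 (Berger et al., 2022).** For all $w,t\ge2$ there is an assignment function with switching cost $O(\log w\log(wt))$.

**Ranks.** Fix a universe $\{0,\dots,u-1\}$ with $u\ge2$, and let $\ell=\log^*u$. For a subset $S$ and an integer $a$, let $\mathrm{rk}_S(a)=|\{y\in S:y<a\}|$. The *distance* between $x,y\in S$ is $|\mathrm{rk}_S(x)-\mathrm{rk}_S(y)|$. A *run* is a set of consecutive elements of $S$. We write $B_S(x,r)$ for the run of elements within distance $r$ of $x$.

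**Tries.** We view $b$-bit numbers as the leaves of the complete binary tree of depth $b$. For a multiset $M$ of leaves, $M(v)$ is the number of its elements under the node $v$. For an internal node $v$, let $\mathrm{cut}(v)$ be the smallest leaf under its right child. The *weight* of $v$ is the minimum of $M(v')$ over its two children $v'$. We use two facts.

* **(T1)** For $y<y'$, the lowest common ancestor $\mathrm{lca}(y,y')$ has its cut in $(y,y']$. It is an ancestor of, or equal to, every node whose cut lies there. Indeed, the node with cut $c$ is $\mathrm{lca}(c-1,c)$.
* **(T2)** At most $|M|/g$ nodes have weight at least $g>0$. Indeed, they are the branching nodes of the tree $\{v:M(v)\ge g\}$, which has at most $|M|/g$ leaves.

**Digits.** Let $G$ be a set of numbers, each carrying a *tag* from a fixed ordered set. Let $V_i$ be the set of tags that occur at least $i$ times in $G$. If $x$ is the $i$th smallest element with tag $c$, its *digit in $G$* is the pair
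$$\big(|V_i|,\ \text{position of $c$ in $V_i$}\big).$$

**Lemma 2.2.** If $G$ has at most $K$ different tags, then its digits lie in $[K]^2$, and elements with equal digits have equal tags. Deleting an element of $G$ changes the digits of at most $2K$ other elements.

*Proof.* The sets $V_i$ are nested, so two of equal size are equal. This gives the first claim.

Suppose the deleted element has tag $c$, which occurs $m$ times in $G$. Among the sets $V_i$, only $V_m$ changes. For any other tag, only the $m$th element with that tag can be affected. A remaining element with tag $c$ either keeps its index $i<m$, and hence its digit, or moves from index $i+1$ to $i$. In the latter case its digit changes only if $V_{i+1}\ne V_i$, which holds for at most $K$ values of $i$. ∎

## 3 `Split` Algorithm

This section describes the recursive splitting. Fix a positive integer $h$ divisible by 8, and let
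$$s=2h,\qquad \rho=\ell s .$$
The algorithm returns a list of words over $\{L,R\}$, one for each input element.

**Algorithm 1: `Split`$(M,b)$**

**Input:** a list $M=(y_1\le\dots\le y_n)$ of $b$-bit numbers.

1. If some node has weight greater than $h$, fail.
2. If $n\le s$, return $n$ empty words.
3. For $i=1,\dots,n-s$, let $v_i=\mathrm{lca}(y_i,y_{i+s})$. It has *type $L$* if its left child holds at most $h$ elements, and *type $R$* otherwise.
4. Let $M_L$ list $\mathrm{depth}(v_i)$ for the indices $i$ of type $L$. Let $M_R$ list $b-1-\mathrm{depth}(v_i)$ for those of type $R$.
5. Return the concatenation of three lists: `Split`$(M_L,\lceil\log b\rceil)$ with $L$ prefixed to every word; $s$ empty words; and `Split`$(M_R,\lceil\log b\rceil)$ with $R$ prefixed to every word.

A subset $W$ of the universe is *regular* if no call fails during `Split`$(W,\lceil\log u\rceil)$. The $k$th output word is then the *word in $W$* of the $k$th smallest element. Within a call, a node $v$ is *heavy* if $M(v)>s$.

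**Lemma 3.1.** When `Split` is run on a set, every value occurs at most $h$ times in each call, and the recursion has at most $\ell$ levels. In a call that reaches Step 3:

* the heavy nodes form a path from the root;
* each $v_i$ is a heavy internal node, and exactly one of its children holds at most $h$ elements;
* $\mathrm{cut}(v_i)$ is nondecreasing in $i$, the indices of type $L$ come first, and both $M_L$ and $M_R$ are sorted.

*Proof.* We argue by induction from the first call, where the values are distinct.

Two incomparable heavy nodes would have a lowest common ancestor of weight greater than $h$. So the heavy nodes form a path. The multiplicity bound gives $y_i<y_{i+s}$, so $v_i$ is internal and holds at least $2h+1$ elements. One of its children therefore holds more than $h$, and by Step 1 the other holds at most $h$.

Suppose that $\mathrm{cut}(v_{i+1})<\mathrm{cut}(v_i)$. Then both cuts lie in $(y_{i+1},y_{i+s}]$. By (T1), each of the two distinct nodes is an ancestor of the other, which is impossible.

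The heavy proper descendants of a type-$L$ node lie on its right side, so they have larger cuts. Those of a type-$R$ node have smaller cuts. Thus the type-$L$ nodes come first, by increasing depth, followed by the type-$R$ nodes, by decreasing depth.

A value in $M_L$ determines one heavy node $v$. Every $i$ with $v_i=v$ has $y_i$ under the left child of $v$, so there are at most $h$ such indices. The argument for $M_R$ is symmetric.

Finally, calls at level $k$ have $b=\lceil\log^{(k)}u\rceil$. At level $\ell$ we have $b\le1$, so $n\le2h$ and the recursion stops. ∎

**Blocks.** Each word occupies one interval of at most $s$ positions in the output. A call that recurses contributes an interval of length exactly $s$. Such an interval lies between the outputs of any two calls that do not recurse. Hence
$$\text{any $m$ consecutive positions carry }O(1+m/s)\text{ different words.}\tag{1}$$

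**Pivots.** Say that an integer $c$ *separates* $M$ if $\min M<c\le\max M$. We lift separators from a recursive call to its parent as follows.

* If $c$ separates $M_L$, there is a unique heavy node of depth $c$. The *lift* of $c$ is its smallest leaf.
* If $c$ separates $M_R$, there is a unique heavy node of depth $b-c$. The *lift* of $c$ is its largest leaf plus one.

The lift separates $M$. In the first case, the heavy node lies on the right side of a shallower type-$L$ node $v_i$, so $y_i$ is smaller than the lift. The second case is symmetric.

Let $W$ be regular. The cut of a positive-weight node in any call separates the input of that call. Repeated lifting turns it into a separator of $W$. Let $q_W(a)$ be the largest weight of a node whose cut lifts to $a$, or 0 if there is none. Let
$$\omega(W)=\max_aq_W(a),$$
which is the largest weight in any call. The calls at one level have total size at most $|W|$, so (T2) gives
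$$|\{a:q_W(a)\ge g\}|\le\ell|W|/g .\tag{2}$$

### 3.1 Stability Analysis

**Lemma 3.2 (One Insertion).** Let $W'=W\cup\{z\}$, where $z\notin W$.

(a) If $W'$ is regular, then so is $W$. If $W$ is regular and $\omega(W)<h$, then $W'$ is regular.

(b) If both are regular, then $q_W(a)\le q_{W'}(a)\le q_W(a)+1$ for every $a$.

(c) If both are regular, then $O(\ell)$ elements of $W$ have different words in $W$ and in $W'$. All of them are within distance $\rho$ of $z$ in $W'$.

*Proof.* Consider corresponding calls that both pass Step 1. Suppose that their inputs $M$ and $M'$ differ by one entry, inserted at position $p$. If $|M'|\le s$, the output gains an empty word, which we regard as inserted at position $p$. Otherwise $|M|\ge s$. When $|M|=s$, we regard the call on $M$ as recursing on two empty lists, which does not alter its output.

The number of indices $i$ with $v_i$ in the subtree of a node $v$ is $\max\{0,M(v)-s\}$. It grows by one exactly when the new entry is under $v$ and $M(v)\ge s$. These nodes form a path from the root to some node $v^*$. Subtree counts determine a multiset of nodes, so the multiset $\{v'_i\}$ is $\{v_i\}$ together with one copy of $v^*$.

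We have $v'_i=v_i$ for $i<p-s$, and $v'_{i+1}=v_i$ for $i\ge p$. Both sequences are sorted by cut. So $(v'_i)$ arises from $(v_i)$ by inserting $v^*$ at an index $i^*\in[p-s,p]$. Each old node keeps its type, because its child with more than $h$ elements still has more than $h$.

Therefore one of $M_L,M_R$ gains one entry and the other is unchanged. The new entry corresponds to position $i^*$ of $M'$ if $v^*$ has type $L$, and to position $i^*+s$ otherwise. Both positions are within $s$ of $p$.

By induction, for as long as both executions pass Step 1, corresponding calls have equal inputs except along one path of the recursion tree. On that path they differ by one insertion. An insertion raises each node weight by 0 or 1, which proves (a).

For (b), a heavy node stays heavy, and it is the only heavy node at its depth. So every lift defined for $W$ has the same value for $W'$. This gives the first inequality. A node of weight $k\ge2$ for $W'$ has weight at least $k-1\ge1$ for $W$, and hence the same lift. This gives the second.

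For (c), let $p$ be the position of $z$ in $W'$. Following the path shows that the output for $W'$ is the output for $W$ with one word inserted at a position $p^*$, where $|p^*-p|\le\ell s=\rho$. Elements whose positions in $W'$ lie outside the closed interval between $p$ and $p^*$ keep their words. Each of the others receives the inserted word or the old word of a neighbor. By (1), only $O(\ell)$ of them change. ∎

**Corollary 3.3.** If a regular run $W$ of $S$ contains $B_S(x,\rho)$, then $x$ has the same word in $W$ and in $B_S(x,\rho)$.

*Proof.* Delete the other elements of $W$ from the ends inward. Each is at distance greater than $\rho$ from $x$ when it is deleted. ∎

## 4 `StableNames` Algorithm

We first extend the partition to sets $S$ that need not be regular, with $h,s,\rho$ as in Section 3. Call a run *short* if it has at most $6\rho$ elements. For an integer $a$, define its *strength* and *radius* by
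$$Q_S(a)=\max_W\ \min\{q_W(a),\,h-\omega(W)\},\qquad r_S(a)=48\ell\cdot\max\{0,\,Q_S(a)-h/4\}.$$
Here $W$ ranges over the short regular runs of $S$, including the empty run. Since $q_W(a)\le\omega(W)$, we have $Q_S(a)\le h/2$ and $r_S(a)\le6\rho$.

We call $a$ an *anchor* if $r_S(a)>0$. The *offset* of $x\in S$ from $a$ is $o=\mathrm{rk}_S(x)-\mathrm{rk}_S(a)$, and $a$ *covers* $x$ if $-r_S(a)\le o<r_S(a)$. The *tag* of $x$ is defined as follows.

* If $x$ is covered, its tag is $(a,\lfloor o/\rho\rfloor)$ for the smallest anchor $a$ that covers it.
* Otherwise, its tag is its word in $B_S(x,\rho)$.

Part (a) of the next lemma shows that the second case is well defined.

**Lemma 4.1.**

(a) If $x$ is not covered, then every short run containing $x$ is regular.

(b) Two elements with equal tags have distance less than $\rho$ or greater than $3\rho$.

(c) For any interval $I$ of at most $15\rho$ integers, $O(\ell^3)$ anchors have $\mathrm{rk}_S(a)\in I$. Any run of at most $2\rho$ elements has $O(\ell^3)$ different tags.

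*Proof.* (a) Let $W$ be a short run that is not regular, and consider its prefixes in order. By Lemma 3.2, $\omega$ starts at 0, grows by at most one at each step, and equals $h$ on the last regular prefix. So some regular prefix has $\omega=h/2$. An integer $a$ attaining this maximum has strength $h/2$ and radius $6\rho$. It separates $W$, so it covers all of $W$.

(b) Covered elements with equal tags have distance less than $\rho$ by definition. Let $x,y$ be uncovered elements with equal tags and distance at most $3\rho$. The smallest run containing $B_S(x,\rho)$ and $B_S(y,\rho)$ has at most $5\rho+1$ elements, so it is regular by (a). By Corollary 3.3, $x$ and $y$ have the same word in this run. Their distance is therefore less than $s\le\rho$.

(c) Each anchor $a$ has a short regular run $W$ with $q_W(a)>h/4$. Remove fewer than $h/8$ of its smallest elements, so that it starts at a rank divisible by $h/8$. Then extend it to the longest short regular run $W^*$ with that start. Lemma 3.2 gives $q_{W^*}(a)>h/8$.

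If $\mathrm{rk}_S(a)\in I$, then the start lies within $6\rho$ of $I$. So there are $O(\rho/h)=O(\ell)$ choices of $W^*$. By (2), each accounts for at most $\ell\cdot6\rho/(h/8)=96\ell^2$ anchors. This proves the first claim.

A run of at most $2\rho$ elements is thus met by $O(\ell^3)$ anchors, each giving at most 12 tags. If the run has an uncovered element, then its extension by $\rho$ elements on each side is regular by (a). Corollary 3.3 and (1) show that the uncovered elements have $O(\ell)$ tags. ∎

By part (b), "equal tags and distance less than $\rho$" is an equivalence relation. We call its classes *groups*.

**Algorithm 2: `StableNames`**

**Input:** a set $S\subseteq\{0,\dots,u-1\}$ with $|S|\le w$, where $w\ge2$ is a fixed parameter.

1. Let $J=\lceil\log w\rceil$.
2. For $j=1,\dots,J$, compute the *level-$j$* tags and groups of $S$ using $h=2^{j+2}$.
3. Let the level-0 tag of $x$ be $x$ itself, and let $S$ be the only level-$(J+1)$ group.
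4. For $j=0,\dots,J$, let $d_j(x)$ be the digit of $x$ in its level-$(j+1)$ group, with respect to the level-$j$ tags.
5. Give $x$ the name $(d_J(x),\dots,d_0(x))$.

Write $\rho_j=\ell2^{j+3}$ for the value of $\rho$ at level $j$. For $1\le j\le J$, every level-$(j+1)$ group lies in a run of at most $2\rho_j$ elements. A level-1 group has at most $16\ell$ elements. So by Lemma 4.1(c), every group in Step 4 has at most $K=O(\ell^3)$ different tags.

The algorithm runs `Split` on $O(w^2)$ runs per level, and takes time polynomial in $w$ and $\log u$.

### 4.1 Stability Analysis

Throughout this subsection, $S'=S\cup\{z\}$, where $z\notin S$ and $|S'|\le w$.

**Lemma 4.2 (Stability of Tags).** At each level, $O(\ell^4)$ elements of $S$ have different tags in $S$ and in $S'$.

*Proof.* We first show that
$$|Q_S(a)-Q_{S'}(a)|\le1\quad\text{for every }a.\tag{3}$$
Removing $z$ from a short regular run of $S'$ gives a short regular run of $S$. By Lemma 3.2, this lowers $q(a)$ by at most one and does not raise $\omega$. Hence $Q_S(a)\ge Q_{S'}(a)-1$.

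Conversely, suppose that $W$ attains $Q_S(a)\ge1$, so that $\omega(W)<h$. If $W$ is also a run of $S'$, there is nothing to prove. Otherwise $W\cup\{z\}$ is a run of $S'$, and it is regular by Lemma 3.2(a). Remove its largest element to obtain a short regular run. Compared with $W$, the value $q(a)$ has fallen by at most one and $\omega$ has risen by at most one. This proves (3).

Call $a$ *near* if $z$ is among the $6\rho$ closest elements of $S'$ on either side of $a$. If $a$ is not near, then $S$ and $S'$ have the same short runs separated by $a$. So $a$ has the same radius in both sets and covers the same elements, with the same offsets.

By Lemma 4.1(c), $O(\ell^3)$ near integers are anchors of $S$ or of $S'$. For each of them the radius changes by at most $48\ell$, by (3), and every offset changes by at most one. So it starts or stops covering $O(\ell)$ elements. The value $\lfloor o/\rho\rfloor$ changes for $O(1)$ of the elements it covers. Apart from $O(\ell^4)$ elements in total, each element therefore keeps its tag or is uncovered in both sets.

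It remains to consider elements $x$ that are uncovered in both sets. If $x\notin B_{S'}(z,\rho)$, then $B_S(x,\rho)=B_{S'}(x,\rho)$ and the tag is unchanged. Otherwise, $x$ lies in the short run $W'=B_{S'}(z,2\rho+1)$, which is regular by Lemma 4.1(a). Moreover, $W'\supseteq B_{S'}(x,\rho)$ and $W'\setminus\{z\}\supseteq B_S(x,\rho)$. By Corollary 3.3, the two tags of $x$ are its words in $W'$ and in $W'\setminus\{z\}$. The run $W'$ does not depend on $x$, so by Lemma 3.2(c) these words differ for $O(\ell)$ elements. ∎

**Lemma 4.3 (Stability of Names).** $O(\ell^7\log w)$ elements of $S$ have different names in $S$ and in $S'$.

*Proof.* Fix $j\in\{0,\dots,J\}$. Let $D$ consist of $z$ and the elements whose tag changes at level $j$ or $j+1$. Level-0 tags never change, and level $J+1$ has no tags. By Lemma 4.2, $|D|=O(\ell^4)$.

Two elements outside $D$ share a level-$(j+1)$ group in $S$ if and only if they share one in $S'$. This is trivial for $j=J$. For $j<J$, their tags are unchanged and their distance changes by at most one, so it cannot cross the gap in Lemma 4.1(b).

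We can therefore pass from the groups of $S$ to those of $S'$ in at most $2|D|$ steps. First delete the elements of $D$ one at a time. Then insert them, with their new tags, into their new groups. Every intermediate group is a subset of an old group or of a new group, so it has at most $K$ tags. By Lemma 2.2, each step changes at most $2K$ other digits.

Thus $d_j$ changes for at most $(4K+1)|D|=O(\ell^7)$ elements. Summing over $j$ completes the proof. ∎

### 4.2 Utility Analysis

**Lemma 4.4 (Short Distinct Names).** The elements of $S$ receive distinct names. All names lie in a fixed set of size $t'$, where $\log t'=O(\log w\log(2\ell))$.

*Proof.* The names lie in $[K]^{2(J+1)}$, which gives the size bound.

Suppose that $x$ and $y$ have the same name. They share the level-$(J+1)$ group. Assume that they share a level-$(j+1)$ group for some $j\ge1$. Since $d_j(x)=d_j(y)$, Lemma 2.2 shows that their level-$j$ tags are equal. Their distance is less than $2\rho_j$, so by Lemma 4.1(b) it is less than $\rho_j$. Hence they share a level-$j$ group.

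By induction they share a level-1 group. Now $d_0(x)=d_0(y)$ implies that their level-0 tags are equal, that is, $x=y$. ∎

**Proof of Theorem 1.2.** If $t\le w$, Theorem 2.1 gives cost $O(\log^2w)$. So assume $t>w$.

Represent a multiset $T$ by the set
$$S(T)=\{(\tau,i):\tau\in[t],\ 1\le i\le\text{the multiplicity of }\tau\text{ in }T\}.$$
This is a $w$-element subset of a universe of size $u=wt\le t^2$, so $\ell=O(\log^*t)$. Run `StableNames` on $S(T)$. By Lemma 4.4, we get $w$ distinct names out of $t'$.

Assign the workers to these names using Theorem 2.1, with switching cost
$$k_0=O(\log w\log(wt'))=O(\log^2w\log(2\ell)).$$
The worker assigned to the name of $(\tau,i)$ performs task $\tau$. This defines an assignment function.

Replacing one element of $T$ deletes one element of $S(T)$ and inserts another. By Lemma 4.3, applied twice, all but $m=O(\ell^7\log w)$ elements of $S(T)$ remain present under the same name. The set of names thus undergoes at most $m$ replacements, and at most $mk_0$ workers receive a different name. A worker that keeps its name also keeps its task, unless that name belonged to one of the $m$ exceptional elements. The switching cost is therefore at most
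$$m(k_0+1)=O\big(\ell^7\log(2\ell)\log^3w\big)=O\big((\log^*t)^8\log^3w\big).\qquad∎$$

**Embedding sparse vectors.** Berger et al. observed that an assignment function embeds sparse vectors into a Hamming space of low dimension. Their distortion is $O(\log w\log t)$, and Theorem 1.2 improves its dependence on $t$.

**Corollary 4.5.** The vectors in $\{0,1\}^t$ with exactly $w\ge2$ ones embed into $[t]^w$ with distortion $O((\log^*t)^8\log^3w)$, where both spaces carry the Hamming metric.

*Proof.* Map a vector with support $A$ to the list of tasks that the workers perform on demand $A$, under an optimal assignment function. The lists for $A$ and $A'$ differ in at least $|A\setminus A'|$ positions, and in at most $\sigma(w,t)\,|A\setminus A'|$ positions. The two vectors have Hamming distance $2|A\setminus A'|$. ∎

## Appendix A: The Lower Bound for All Parameters

This is the lower bound of Berger et al. (2022), with padding so that it applies to every $w$. We use the standard color-reduction argument for shift graphs (see Linial, 1992).

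**Lemma A.1.** For all $w,t\ge2$, $\ \sigma(w,t)\ge\min\{w,\ \log^*t-\log^*w-3\}$.

*Proof.* Suppose that $\sigma(w,t)<w$. Let $k=\sigma(w,t)+1$, and fix an optimal assignment function. For tasks $a_1<\dots<a_k$ in $[t-1]$, consider the demand consisting of these tasks and $w-k$ copies of task $t$. Let $c_k(a_1,\dots,a_k)\in[w]^k$ list the workers assigned to $a_1,\dots,a_k$.

Call a coloring $c_i$ of increasing $i$-tuples *proper* if
$$c_i(a_1,\dots,a_i)\ne c_i(a_2,\dots,a_{i+1})\quad\text{whenever }a_1<\dots<a_{i+1}.$$
The coloring $c_k$ is proper. Otherwise, replacing $a_1$ by $a_{k+1}$ would move $k$ workers.

Given a proper $c_{i+1}$, define
$$c_i(a_1,\dots,a_i)=\{c_{i+1}(a_1,\dots,a_i,a):a_i<a\le t-1\}.$$
This coloring is proper too, since $c_{i+1}(a_1,\dots,a_{i+1})$ belongs to $c_i(a_1,\dots,a_i)$ but not to $c_i(a_2,\dots,a_{i+1})$.

Each step turns $r$ colors into at most $2^r$, and a proper $c_1$ is injective on $[t-1]$. Since $w^k\le2^{2^w}$, we get
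$$\log^*t\le1+\log^*(t-1)\le k+\log^*(w^k)\le k+\log^*w+2.$$
Substituting $k=\sigma(w,t)+1$ proves the lemma. ∎
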